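# On Vertex Cutsets of Arbitrary Size among the Infeasible Vertices of the 0,1 Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a set of 0,1 vectors, and let $C$ be a vertex cutset in the subgraph of the hypercube induced by the vectors not in $S$. Enlarge each component left by $C$ with all infeasible vertices within distance $r$ of $C$. We ask how large $r$ must be for $\operatorname{conv}(S)$ to equal the intersection of the polytopes obtained by forbidding one enlarged component at a time. We show that radius $r$ suffices when $|C|<\binom{2r+1}{r}$, and that this bound is best possible for every $r$. In particular, the decomposition of Cornuéjols and Lee can fail for 3-vertex cuts, the case they left open, but only when the three vertices are pairwise at Hamming distance two. With two different radii, the threshold for a stronger form of decomposition is exactly the Manickam–Miklós–Singhi number. The same thresholds hold for stable set polytopes and matroid base polytopes, whereas for general 0,1 polytopes no fixed radius suffices even for a cut vertex.

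## 1 Introduction

Let $V:=\{0,1\}^n$ be the vertex set of the hypercube $H_n:=[0,1]^n$, and let $G$ be its skeleton. Given $S\subseteq V$, we write $\bar S:=V\setminus S$ for the set of infeasible vertices and $G(\bar S)$ for the subgraph that they induce. For $D\subseteq V$, put $\operatorname{forb}(D):=\operatorname{conv}(V\setminus D)$.

A *vertex cutset* is a set $C\subseteq\bar S$, possibly empty, such that $G(\bar S\setminus C)$ is disconnected. Let $\bar S_1,\dots,\bar S_t$ be the vertex sets of the components of this graph, and let $N^r[C]$ be the set of vertices at distance at most $r$ from $C$ in $G(\bar S)$. We study the identity

$$\operatorname{conv}(S)=\bigcap_{i=1}^t\operatorname{forb}\big(N^r[C]\cup\bar S_i\big). \tag{1}$$

When it holds, a linear description of $\operatorname{conv}(S)$ can be assembled from descriptions for pieces that overlap only near $C$.

Angulo, Ahmed, Dey and Kaibel [1] proved (1) for $C=\emptyset$, with an arbitrary polytope in place of $H_n$. Cornuéjols and Lee [5] proved it with $r=1$ for cutsets of size one and two, by a case analysis based on explicit linear descriptions. They used these theorems to bound the Chvátal rank when $G(\bar S)$ has tree width two. They also showed that $r=1$ can fail for cutsets of size four, and they left size three open. Later, Benchetrit, Fiorini, Huynh and Weltge [2] bounded the Chvátal rank for every fixed tree width by a method that uses no decomposition.

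The failure at size four raises a question that does not seem to have been considered. Can larger cutsets be handled by enlarging the overlap, and if so, what radius does a cutset of size $k$ require?

We answer this question exactly. In Section 3, we show that (1) holds when $|C|<\binom{2r+1}{r}$, and that it can fail when $|C|=\binom{2r+1}{r}$. Thus radius 1 handles cutsets of size up to 2, radius 2 up to 9, and radius 3 up to 34, in every dimension. The proof is short and needs no linear description. In Section 4, we describe the cutsets of critical size at which failure is possible, and this settles the case of 3-vertex cuts.

In Section 5, we add a central piece with a larger radius. The exact threshold for a stronger form of decomposition is then the minimum in the Manickam–Miklós–Singhi problem on nonnegative sums [8, 9]. One consequence is that overlaps of radius 1 suffice for every cutset of size $k\ge1$, once a central piece of radius $k$ is added. In Section 6, we extend the decomposition theorems to stable set polytopes and matroid base polytopes, and we show that they fail for general 0,1 polytopes.

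Our main tool is a family of disjoint paths among the vertices cut off by one inequality. Morris and Sinclair [10] also route paths inside the face spanned by two vertices of a half-space, in order to sample knapsack solutions. Their paths form a flow of small congestion, while ours are vertex-disjoint and attain an exact bound.

## 2 Preliminaries

### 2.1 Notation

Let $[d]:=\{1,\dots,d\}$. For $a\in\mathbb R^d$ and $X\subseteq[d]$, let $a(X):=\sum_{i\in X}a_i$. For $u\in V$, let $u^X$ be the vertex obtained by flipping the coordinates in $X$. We write $|x|$ for the number of ones in $x$, $e^i$ for a unit vector, and $\mathbf 1$ for an all-ones vector. Distances $\operatorname{dist}(\cdot,\cdot)$ are measured in $G(\bar S)$, so they are never smaller than Hamming distances.

A *threshold set* is a set $\{x\in V: cx<c_0\}$. It lies in $\bar S$ exactly when $cx\ge c_0$ is valid for $\operatorname{conv}(S)$. Subsets $D_1,\dots,D_\ell$ of $\bar S$ form a *strong decomposition* if every threshold set contained in $\bar S$ is contained in some $D_i$. Equivalently, every inequality valid for $\operatorname{conv}(S)$ is valid for some $\operatorname{forb}(D_i)$. Any point outside $\operatorname{conv}(S)$ violates a valid inequality, so a strong decomposition satisfies

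$$\operatorname{conv}(S)=\bigcap_{i=1}^\ell\operatorname{forb}(D_i).$$

### 2.2 Subsets with nonpositive sum

Let $a\in\mathbb R^d$ satisfy $a([d])=0$. We call $X\subseteq[d]$ *light* if $a(X)\le0$. For integers $p,q\ge0$, let $\mu(p,q)$ be the minimum number of light $(p+1)$-sets, taken over all such vectors $a$ with $d=p+q+2$.

After a change of sign, this is the quantity studied by Manickam, Miklós and Singhi [8, 9]. Their conjecture states that $\mu(p,q)=\binom{p+q+1}{p}$ for $q\ge3p+2$. Pokrovskiy [11] proved this equality for $p+q+2\ge10^{46}(p+1)$, and Fan and Chen [6] recently proved the full conjecture (see also [12]). Our proofs use only the following well-known cases.

**Lemma 1.** *We have $\mu(r,r)=\binom{2r+1}{r}$ and $\mu(1,q)\ge q+1$.*

*Proof.* Of two complementary sets, at least one is light. Hence $\mu(r,r)\ge\frac12\binom{2r+2}{r+1}=\binom{2r+1}{r}$. The vector $(-2r-1,1,\dots,1)$ attains this bound.

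Now consider $q+3$ numbers with sum zero. If $q+3$ is odd, delete the largest one. We are left with an even number $d'\ge q+2$ of entries whose sum is nonpositive. The pairs of these entries can be partitioned into $d'-1$ perfect matchings, and each matching contains a light pair. $\square$

**Lemma 2.** *If $X\subseteq Y$ are light, then the elements of $Y\setminus X$ can be added to $X$ one at a time so that all intermediate sets are light.*

*Proof.* Add them in nondecreasing order of $a_i$. The partial sums first decrease and then increase, so none exceeds $\max\{a(X),a(Y)\}$. $\square$

## 3 Cutsets of arbitrary size

Our main result is the following.

**Theorem 3.** *Let $r\ge0$.*

*(i) If $C$ is a vertex cutset of $G(\bar S)$ with $|C|<\binom{2r+1}{r}$, then the sets $N^r[C]\cup\bar S_i$ form a strong decomposition. In particular, (1) holds.*

*(ii) For every $n\ge2r+3$, there are a set $S\subseteq\{0,1\}^n$ and a vertex cutset $C$ of size $\binom{2r+1}{r}$ for which (1) fails.*

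The case $r=1$ of part (i) contains the first assertion of Theorem 21 and all of Theorem 23 in [5]. Since $\log_2\binom{2r+1}{r}=2r-\frac12\log_2r+O(1)$, we also obtain the radius as a function of the size of the cutset.

**Corollary 4.** *The smallest $r$ such that (1) holds for all $n$, all $S$ and all vertex cutsets of size at most $k$ is*

$$\min\Big\{r:\binom{2r+1}{r}>k\Big\}=\tfrac12\log_2k+\tfrac14\log_2\log_2k+O(1)\qquad(k\to\infty).$$

We prove part (i) in Section 3.1 and part (ii) in Section 3.2.

### 3.1 Disjoint paths in a threshold set

Fix $p,q\ge0$, an integer $d\ge p+q+2$, and $a\in\mathbb R^d$ with $a([d])=0$. Let $s:=d-p-q-2$. A triple $(E,j,m)$ is *balanced* if $E\subseteq[d]$, $|E|=s+1$, $j,m\in E$, and

$$a(E\setminus\{m\})\le0\le a(E\setminus\{j\}).$$

We allow $j=m$. Given a balanced triple, put $R:=[d]\setminus E$, so that $|R|=p+q+1$. Its *links* are the following pairs of sets.

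- Type I: $\big(A,\ A\cup(E\setminus\{m\})\big)$, where $A\subseteq R$, $|A|=p+1$ and $a(A)\le0$.
- Type II: $\big(A\cup\{j\},\ A\cup E\big)$, where $A\subseteq R$, $|A|=p$ and $a(A)+a(E)\le0$.

The *interval* of a link $(X,Y)$ is $\{Z:X\subseteq Z\subseteq Y\}$.

**Lemma 5.** *A balanced triple exists. Every balanced triple has at least $\mu(p,q)$ links, and their intervals are pairwise disjoint. In each link $(X,Y)$, both sets are light, $|X|=p+1$ and $|Y|=d-q-1$.*

*Proof.* The average of $a(M)$ over all $s$-sets $M$ is zero. So some $s$-set has nonpositive sum and some $s$-set has nonnegative sum. Passing from the first to the second by single exchanges, we find $s$-sets $M,M'$ with $|M\cup M'|\le s+1$ and $a(M)\le0\le a(M')$. Choose an $(s+1)$-set $E\supseteq M\cup M'$, and define $m$ and $j$ by $E\setminus M=\{m\}$ and $E\setminus M'=\{j\}$. This triple is balanced.

Now take any balanced triple. The $p+q+2$ numbers $a(E)$ and $a_i$, $i\in R$, sum to zero. The $(p+1)$-subsets of these numbers with nonpositive sum correspond to links of type II if they use $a(E)$, and to links of type I otherwise. Hence there are at least $\mu(p,q)$ links.

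Every set $Z$ in the interval of a link satisfies $Z\cap R=A$, and $A$ determines the link. So the intervals are disjoint.

The cardinalities are immediate from the definition. In type I, $a(Y)=a(X)+a(E\setminus\{m\})\le a(X)\le0$. In type II, $a(X)=a(Y)-a(E\setminus\{j\})\le a(Y)\le0$. $\square$

**Proposition 6.** *Let $C\subseteq\bar S$, and let $T\subseteq\bar S$ be a threshold set. Suppose that $u,w\in T$ lie in different components of $G(\bar S\setminus C)$, with $\operatorname{dist}(u,C)>p$ and $\operatorname{dist}(w,C)>q$. Then $|C|\ge\mu(p,q)$.*

*Proof.* Write $T=\{x\in V:f(x)<0\}$, where $f(x)=cx-c_0$. We may assume that $u$ and $w$ differ exactly in the coordinates $[d]$. There is a vector $b\in\mathbb R^d$ such that $f(u^X)=f(u)+b(X)$ for all $X\subseteq[d]$. Put $a_i:=b_i-b([d])/d$. Then $a([d])=0$ and

$$f(u)+b(X)=\Big(1-\frac{|X|}{d}\Big)f(u)+\frac{|X|}{d}f(w)+a(X). \tag{2}$$

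Since $f(u)<0$ and $f(w)<0$, we have $u^X\in T$ whenever $X$ is light.

Consider a chain of light sets that grows from $\emptyset$ to $[d]$ one element at a time. It gives a path from $u$ to $w$ in $G(\bar S)$, and this path must meet $C$. A vertex $u^Z$ of the path is within distance $|Z|$ of $u$ and within distance $d-|Z|$ of $w$. Therefore it can belong to $C$ only if

$$p+1\le|Z|\le d-q-1.$$

Such a chain exists by Lemma 2, so $d\ge p+q+2$.

Take a balanced triple and one of its links $(X,Y)$. Applying Lemma 2 three times, we obtain such a chain through $\emptyset$, $X$, $Y$ and $[d]$. As $|X|=p+1$ and $|Y|=d-q-1$, the set $C$ contains a vertex $u^Z$ with $Z$ in the interval of $(X,Y)$. By Lemma 5, there are at least $\mu(p,q)$ such intervals, and they are disjoint. $\square$

*Proof of Theorem 3(i).* Let $T\subseteq\bar S$ be a threshold set. If $T\setminus N^r[C]$ met two of the sets $\bar S_i$, then Proposition 6 and Lemma 1 would give $|C|\ge\binom{2r+1}{r}$. Hence $T\subseteq N^r[C]\cup\bar S_i$ for some $i$. $\square$

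### 3.2 A matching example

*Proof of Theorem 3(ii).* First let $n=2r+3$. Write the vertices as $(x;y_1,y_2)$ with $x\in\{0,1\}^{2r+1}$, and let $S$ consist of the solutions of

$$x_1+\dots+x_{2r+1}+(r+1)(y_1+y_2)\ge2r+2. \tag{3}$$

Then $\bar S$ consists of all vertices $(x;0,0)$, together with the vertices $(x;1,0)$ and $(x;0,1)$ with $|x|\le r$. Let

$$C:=\{(x;0,0):|x|=r\},$$

so that $|C|=\binom{2r+1}{r}$.

No edge of $G(\bar S\setminus C)$ leaves the set $\{(x;0,0):|x|\ge r+1\}$. Hence $C$ separates $w:=(\mathbf 1;0,0)$ from $u_1:=(0;1,0)$ and $u_2:=(0;0,1)$. Each of these three vertices has Hamming distance $r+1$ from $C$. It follows that each piece $N^r[C]\cup\bar S_i$ either omits $w$, or omits both $u_1$ and $u_2$.

Let $z:=\frac12\mathbf 1$ be the center of $H_n$. It is the midpoint of $w$ and $(0;1,1)\in S$, so $z\in\operatorname{conv}(S\cup\{w\})$.

Next, let $g$ be the average of the vertices with $|x|=r+1$ and $y_1+y_2=1$. These vertices lie in $S$, and $g=\big(\frac{r+1}{2r+1}\mathbf 1;\frac12,\frac12\big)$. Thus

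$$z=\frac{2r+1}{2r+2}\,g+\frac1{2r+2}\cdot\frac{u_1+u_2}{2}\in\operatorname{conv}(S\cup\{u_1,u_2\}).$$

So $z$ belongs to the right-hand side of (1). The left-hand side of (3) equals $2r+\frac32$ at $z$, and therefore $z\notin\operatorname{conv}(S)$.

For larger $n$, place $\bar S$ in a $(2r+3)$-dimensional face of $H_n$ and declare all other vertices feasible. The same argument applies to the center of that face. $\square$

**Example 1.** For $r=1$, inequality (3) reads $x_1+x_2+x_3+2x_4+2x_5\ge4$, and $C=\{e^1,e^2,e^3\}$. Thus Theorem 23 of [5] does not extend to 3-vertex cuts.

### 3.3 Implications for tree decompositions and the Chvátal rank

Many cutsets can be used at once without increasing the radius. Recall that a *tree decomposition* of a graph assigns a set of vertices $W_\tau$, called a bag, to each node $\tau$ of a tree. Each edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree.

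**Corollary 7.** *Suppose that $G(\bar S)$ has a tree decomposition in which adjacent bags share fewer than $\binom{2r+1}{r}$ vertices. Then the sets $N^r[W_\tau]$ form a strong decomposition. In particular, $\operatorname{conv}(S)=\bigcap_\tau\operatorname{forb}(N^r[W_\tau])$.*

*Proof.* We use the standard orientation argument. Let $T\subseteq\bar S$ be a threshold set. For an edge $\sigma\tau$ of the tree, let $C:=W_\sigma\cap W_\tau$, and let $U_\sigma$ and $U_\tau$ be the unions of the bags on its two sides. Each component of $G(\bar S\setminus C)$ is disjoint from $U_\sigma$ or from $U_\tau$. By Proposition 6 and Lemma 1, the set $T\setminus N^r[C]$ meets at most one component. Orient the edge away from a side that this set does not meet.

Some node $\tau$ has all its edges pointing towards it. A vertex of $T\setminus W_\tau$ lies in $U_\sigma$ for some neighbor $\sigma$ of $\tau$. It therefore lies in $N^r[W_\sigma\cap W_\tau]\subseteq N^r[W_\tau]$. $\square$

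For $D\subseteq V$, let $Q(D):=\{x\in H_n:\|x-v\|_1\ge\frac12\text{ for all }v\in D\}$. By Lemma 7 of [5], a polytope $P\subseteq H_n$ with $P\cap V=S$ has Chvátal rank at most that of $Q(\bar S)$.

**Corollary 8.** *Let $P\subseteq H_n$ be a polytope with $P\cap V=S$, and let $D_1,\dots,D_\ell$ be the pieces in Theorem 3(i) or in Corollary 7. Then the Chvátal rank of $P$ is at most the largest Chvátal rank of the polytopes $Q(D_i)$.*

*Proof.* Let $h$ be this largest rank. Since $Q(\bar S)\subseteq Q(D_i)$ for all $i$, the $h$th Chvátal closure of $Q(\bar S)$ lies in $\bigcap_i\operatorname{forb}(D_i)=\operatorname{conv}(S)$. $\square$

## 4 Cutsets of critical size

Equality in Proposition 6 forces $C$ to lie in a single layer of a face of dimension $p+q+2$.

**Theorem 9.** *Assume the hypotheses of Proposition 6, and let $|C|=\mu(p,q)$. Then there are a vertex $v$, a set $I$ of $p+q+2$ coordinates, and a vector $a\in\mathbb R^I$ with $a(I)=0$, such that*

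$$C=\{v^X:X\subseteq I,\ |X|=p+1,\ a(X)\le0\}.$$

Before giving the proof, we derive the answer for 3-vertex cuts.

**Corollary 10.** *Let $C$ be a vertex cutset of size three. If its vertices are not pairwise at Hamming distance two, then (1) holds with $r=1$. Conversely, for $n\ge5$, any three vertices that are pairwise at Hamming distance two form a cutset of some $G(\bar S)$ for which (1) fails with $r=1$.*

*Proof.* Suppose that (1) fails with $r=1$. Then, for some threshold set $T\subseteq\bar S$, the set $T\setminus N^1[C]$ meets two components. Theorem 9 with $p=q=1$ identifies $C$ with three 2-subsets of a 4-set, including at least one from each of the three complementary pairs. So no two of them are complementary. Any two of them share exactly one element, and the corresponding vertices are at Hamming distance two.

Conversely, three vertices that are pairwise at Hamming distance two have a common neighbor. A symmetry of $H_n$ therefore maps them to $e^1,e^2,e^3$, and Example 1 applies, placed in a face if $n>5$. $\square$

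*Proof of Theorem 9.* Among all pairs $u,w\in T$ satisfying the hypotheses of Proposition 6, choose one whose Hamming distance $d$ is smallest. We keep the notation of that proof and identify a set $Z\subseteq[d]$ with the vertex $u^Z$. Since $|C|=\mu(p,q)$, the proof shows the following for every balanced triple.

$(*)$ Each element of $C$ lies in the interval of a link, and each such interval contains exactly one element of $C$.

If $s=0$, the links are the pairs $(X,X)$ with $X$ a light $(p+1)$-set, and the theorem follows from $(*)$. So assume that $s\ge1$. We will derive a contradiction.

By $(*)$, every $Z\in C$ satisfies $p+1\le|Z|\le d-q-1$. Call $Z\in C$ *low* if $|Z|=p+1$, and *high* if $|Z|=d-q-1$. For any balanced triple $(E,j,m)$, a low element is the first member of a link, and a high element is the second member of a link. Hence

$$\text{low elements are disjoint from }E\setminus\{j\},\text{ and high elements contain }E\setminus\{m\}. \tag{4}$$

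We claim that each $i$ with $a_i\le0$ belongs to some low element. Indeed, the vertex $\{i\}$ is in $T$ and is adjacent to $u$. If its distance from $C$ exceeded $p$, it could replace $u$, contradicting the choice of $d$. So some $Z\in C$ has Hamming distance at most $p$ from $\{i\}$. As $|Z|\ge p+1$, this element is low and contains $i$. The same argument, applied to $w$ and its neighbor $[d]\setminus\{i\}$, shows that each $i$ with $a_i\ge0$ is missing from some high element.

Combining these facts with (4), we get $a_i>0$ for $i\in E\setminus\{j\}$ and $a_i<0$ for $i\in E\setminus\{m\}$. These two subsets of $E$ are therefore disjoint. Since $|E|=s+1\ge2$, this forces $s=1$.

When $s=1$, the triple $(\{j,m\},j,m)$ is balanced for all $j\ne m$ with $a_j\le0\le a_m$. Because $a([d])=0$, every index with $a_i\ge0$ occurs as $m$ in such a triple, and every index with $a_i\le0$ occurs as $j$. By (4), low elements contain only indices with $a_i<0$, and high elements contain all indices with $a_i\le0$.

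By the claim, there are a low element $X$ and a high element $Y$. We have just shown that $X\subseteq Y$, so $Y=X\cup\{i\}$ for some $i\notin X$.

- If $a_i\ge0$, take $m:=i$ and any $j\in X$. The link with first member $X$ has type II, since $j\in X$. Its second member is $X\cup\{m\}=Y$.
- If $a_i<0$, take $j:=i$ and any $m\in[d]\setminus Y$. The link with first member $X$ has type I, since $j\notin X$. Its second member is $X\cup\{j\}=Y$.

In both cases one interval contains two elements of $C$, which contradicts $(*)$. $\square$

## 5 Two radii

The overlap between the pieces can be kept small if one wider neighborhood of $C$ is treated as a piece of its own.

**Theorem 11.** *Let $0\le p\le q$, and let $C$ be a vertex cutset with $|C|<\mu(p,q)$. Then $N^q[C]$ and the sets $N^p[C]\cup\bar S_i$ form a strong decomposition. In particular,*

$$\operatorname{conv}(S)=\operatorname{forb}(N^q[C])\cap\bigcap_{i=1}^t\operatorname{forb}\big(N^p[C]\cup\bar S_i\big). \tag{5}$$

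*For $n=p+q+2$, there are a set $S$ and a vertex cutset of size $\mu(p,q)$ for which these sets do not form a strong decomposition.*

*Proof.* Suppose that a threshold set $T\subseteq\bar S$ lies in none of the pieces. Choose $w\in T\setminus N^q[C]$, say $w\in\bar S_i$, and then choose $u\in T\setminus(N^p[C]\cup\bar S_i)$. Proposition 6 gives $|C|\ge\mu(p,q)$, a contradiction.

For the last statement, let $a\in\mathbb R^{p+q+2}$ attain the minimum that defines $\mu(p,q)$. Put

$$\bar S:=\{x\in V:ax\le0\},\qquad C:=\{x\in\bar S:|x|=p+1\}.$$

Then $\bar S$ is itself a threshold set, and $|C|=\mu(p,q)$. The set $C$ separates $0$ from $\mathbf 1$ in $G(\bar S)$, and these vertices have Hamming distances $p+1$ and $q+1$ from $C$. No piece contains both of them, so no piece contains $\bar S$. $\square$

Thus determining the threshold for strong decompositions with two radii is the same problem as that of Manickam, Miklós and Singhi. By [6], the threshold is $\binom{p+q+1}{p}$ when $q\ge3p+2$. For $p<q$, we do not claim that $\mu(p,q)$ is also the exact threshold for the weaker identity (5).

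Taking $p=1$ and $q=k$ and using Lemma 1, we can keep the pieces of [5] for cutsets of every size.

**Corollary 12.** *For every vertex cutset $C$ of size $k\ge1$,*

$$\operatorname{conv}(S)=\operatorname{forb}(N^k[C])\cap\bigcap_{i=1}^t\operatorname{forb}\big(N^1[C]\cup\bar S_i\big).$$

The next example shows that the radius $k$ cannot be lowered to $k-3$ when $k\ge4$. For $k=4$, it is Example 3 of [5].

**Example 2.** Let $S$ consist of the vertices $(x;y)\in\{0,1\}^k\times\{0,1\}$ with $|x|+(k-1)y\ge k$, and let $C:=\{(e^i;0):i\in[k]\}$. The components are

$$\bar S_1=\{(0;0),(0;1)\},\qquad\bar S_2=\{(x;0):2\le|x|\le k-1\}.$$

The center $z$ of the hypercube violates the inequality, so $z\notin\operatorname{conv}(S)$.

The piece $N^1[C]\cup\bar S_2$ omits $(0;1)$, and $z$ is the midpoint of $(0;1)$ and $(\mathbf 1;0)\in S$. The pieces $N^{k-3}[C]$ and $N^1[C]\cup\bar S_1$ omit the $k$ vertices $(\mathbf 1-e^i;0)$, and $z$ is the average of these vertices and the $k$ vertices $(e^i;1)\in S$. So $z$ belongs to all three polytopes. $\square$

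## 6 Other 0,1 polytopes

We now replace $H_n$ by a polytope $K$, with vertex set $V$ and skeleton $G$. Cutsets, threshold sets and strong decompositions are defined as before. An octagon in [5] shows that (1) with $r=1$ can fail for a cut vertex in this generality. However, our thresholds remain valid for two large families.

**Theorem 13.** *Let $K$ be a face of the stable set polytope of a graph, or the base polytope of a matroid. Then Proposition 6 holds for $K$. Consequently, so do Theorem 3(i), Corollary 7, the decomposition statement of Theorem 11, and Corollary 12.*

The first family includes stable set polytopes themselves, matching polytopes and perfect matching polytopes. Both families contain affine copies of all hypercubes, so the thresholds cannot be improved for either family.

*Proof.* The listed consequences use only Proposition 6 and Lemma 1, so it suffices to prove the proposition. Let $T=\{x\in V:f(x)<0\}$, where $f(x)=cx-c_0$. We identify sets with their incidence vectors.

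**Stable sets.** Let $L_1,\dots,L_d$ be the components of the subgraph induced by the symmetric difference $u\triangle w$. For $X\subseteq[d]$, define $u^X:=u\,\triangle\bigcup_{i\in X}L_i$. This set is stable, because every edge inside $u\cup w$ joins $u\setminus w$ to $w\setminus u$ within some $L_i$. It belongs to the face $K$, because $u^X+u^{[d]\setminus X}=u+w$.

By a theorem of Chvátal [4], two stable sets are adjacent on the stable set polytope if and only if their symmetric difference induces a connected subgraph. Hence $u^X$ and $u^{X\cup\{i\}}$ are adjacent for $i\notin X$. Moreover, $f(u^X)=f(u)+b(X)$ for a suitable $b\in\mathbb R^d$. The proof of Proposition 6 now applies without change.

**Matroids.** Two bases that differ by one exchange are adjacent in $G$. We use the symmetric exchange property [3]: for bases $B\ne B'$, there are $e\in B\setminus B'$ and $e'\in B'\setminus B$ such that $B-e+e'$ and $B'-e'+e$ are both bases.

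*Claim 1. Any $B,B'\in T$ are joined in $G(T)$ by a path of length $|B\setminus B'|$ whose bases all contain $B\cap B'$ and are contained in $B\cup B'$.*

The values of $f$ at the two bases given by symmetric exchange add up to $f(B)+f(B')<0$. So one of these bases is in $T$, and the claim follows by induction on $|B\setminus B'|$.

Let $d:=|u\setminus w|$, and list $w\setminus u$ as $\beta_1,\dots,\beta_d$ with $c_{\beta_1}\le\dots\le c_{\beta_d}$. We can list $u\setminus w$ as $\alpha_1,\dots,\alpha_d$ so that each set

$$B_i:=(u\setminus\{\alpha_1,\dots,\alpha_i\})\cup\{\beta_1,\dots,\beta_i\}$$

is a base. Indeed, the unique circuit in $B_{i-1}+\beta_i$ is not contained in $w$, and we take $\alpha_i$ to be one of its elements outside $w$.

Put $b_i:=c_{\beta_i}-c_{\alpha_i}$. For a base $B$ with $u\cap w\subseteq B\subseteq u\cup w$, put $\pi(B):=\{i:\alpha_i\notin B\}$. Then $|u\setminus B|=|\pi(B)|$ and $|B\setminus w|=d-|\pi(B)|$.

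*Claim 2. For every $X\subseteq[d]$, there is such a base $B^X$ with $\pi(B^X)=X$ and $f(B^X)\le f(u)+b(X)$.*

We use a greedy argument in the manner of Gale [7]. Start from $J:=u\setminus\{\alpha_i:i\in X\}$, scan $\beta_1,\dots,\beta_d$ in order, and add each element that preserves independence. The result $B^X$ is a base, since $J\cup\{\beta_1,\dots,\beta_d\}$ contains $w$. Let $X'$ be the set of indices of the added elements, so that $|X'|=|X|$.

After step $i$, we hold a maximal independent subset of $J\cup\{\beta_1,\dots,\beta_i\}$. This union contains the independent set $B_i\setminus\{\alpha_h:h\in X,\ h>i\}$, which has size $|J|+|X\cap[i]|$. Hence $|X'\cap[i]|\ge|X\cap[i]|$ for all $i$. By the ordering of the $\beta_i$, this gives $\sum_{i\in X'}c_{\beta_i}\le\sum_{i\in X}c_{\beta_i}$, which proves the claim.

We have $b([d])=f(w)-f(u)$. Define $a$ from $b$ as in Proposition 6. By (2) and Claim 2, $B^X\in T$ whenever $X$ is light. By Claim 1, there is a path of length $d$ from $u$ to $w$ in $G(T)$. It meets $C$, so $d\ge p+q+2$.

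Take a balanced triple and a link $(X,Y)$. Claim 1 gives three paths in $G(T)$: one of length $p+1$ from $u$ to $B^X$, one from $B^X$ to $B^Y$, and one of length $q+1$ from $B^Y$ to $w$. Their union meets $C$. Since $\operatorname{dist}(u,C)>p$ and $\operatorname{dist}(w,C)>q$, some base $B\in C$ lies on the middle path.

From $B^X\cap B^Y\subseteq B\subseteq B^X\cup B^Y$, we get $X\subseteq\pi(B)\subseteq Y$. The intervals of the links are disjoint, so different links give different elements of $C$. By Lemma 5, $|C|\ge\mu(p,q)$. $\square$

Some hypothesis on $K$ is needed, even among 0,1 polytopes.

**Example 3.** Fix $r\ge1$. We construct a 0,1 polytope for which (1) fails with radius $r$ and $|C|=1$. Let

$$L:=\operatorname{conv}\big(\{0\}\cup\{x\in\{0,1\}^{2r+1}:|x|\ge r+1\}\big),\qquad K:=L\times L\times L.$$

Let $S$ consist of the vertices of $K$ with at least $2r+2$ ones. Then $\bar S$ consists of the vertices with at most one nonzero block. Let $o_i$ be the vertex whose $i$th block is $\mathbf 1$ and whose other blocks are zero. An edge of $K$ changes one block along an edge of $L$. Therefore $C:=\{0\}$ separates $o_1,o_2,o_3$ from one another in $G(\bar S)$.

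We next bound distances in the skeleton of $L$. Let $x,y$ be nonzero vertices with $|y|\ge|x|+2$, and choose $i$ with $x_i=0$ and $y_i=1$. Then $x+y=(x+e^i)+(y-e^i)$, so $x$ and $y$ are not adjacent. If $|y|\ge r+2$, the average of the vertices $y-e^i$ with $y_i=1$ lies on the segment from $0$ to $y$, so $y$ is not adjacent to $0$. It follows that $\operatorname{dist}(o_i,C)\ge r+1$. Hence each piece in (1) omits at least two of $o_1,o_2,o_3$.

Let $\theta:=\frac{r+1}{2r+1}$, and let $g_i$ be the point whose $i$th block is zero and whose other entries equal $\theta$. It is an average of vertices with $2r+2$ ones, so $g_i\in\operatorname{conv}(S)$. For each $i$,

$$z:=\frac{\theta}{1+\theta}\,\mathbf 1=\frac{\theta o_i+g_i}{1+\theta}\in\operatorname{conv}(S\cup\{o_i\}).$$

Thus $z$ belongs to the right-hand side of (1). Its coordinates add up to $3(r+1)/(1+\theta)$, which is less than $2r+2$ because $\theta>\frac12$. So $z\notin\operatorname{conv}(S)$. $\square$
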